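\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pt}{\mathcal{P}_{\bm{t}}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\aff}{aff}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal neural networks for sparse recovery\\ via vertex exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short geometric proof of a result of Limmer and Sta\'nczak: the MMSE estimate of a uniformly distributed point of the $N$-dimensional simplex, given $M$ linear measurements, is computed by an analytically specified network with $M$ layers, $\mathcal{O}(N^M)$ nodes, and threshold, rectified linear and rectified polynomial activations. By exchanging one vertex at a time, we write the simplex as a signed sum of simplices whose sections are products of rescaled faces. Volume and centroid can be read off from each such product, so no integral transform and no separate treatment of the moments is needed. The proof covers every full-rank measurement matrix and every input. It dispenses with the non-negativity and genericity assumptions of the original argument, and with the conjecture on which that argument rests.
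\end{abstract}

\begin{IEEEkeywords}
sparse recovery, neural networks, simplex sections, signed decompositions
\end{IEEEkeywords}

\section{Introduction}
Neural networks for inverse problems are usually obtained by training, and few cases are known in which an optimal network can be written down. Limmer and Sta\'nczak \cite{LS} found one. A vector $\bm{x}$, uniformly distributed on the standard simplex in $\R^N$, is to be estimated from
\begin{align}
\bm{y}=\bm{A}\bm{x},
\end{align}
where $\bm{A}\in\R^{M\times N}$ has rank $M$ and $1\le M<N$. The best estimate in mean square is the centroid of a section of the simplex. The main result of \cite{LS}, its solution of Problem~1 there, is that the volume and first moments of this section are computed by an explicit network with $M$ layers and $\mathcal{O}(N^M)$ nodes. The derivation extends the Laplace techniques of \cite{LZ,Las}. It inverts an $M$-dimensional transform one variable at a time, with separate rules for simple poles, double poles and vanishing coefficients. It assumes that the row space of $\bm{A}$ has a non-negative orthonormal basis, leaves higher poles to a numerical perturbation, and relies on a conjecture for the moments.

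Other routes are available, because the section volume is a multivariate B-spline \cite{dB}. Xu \cite{Xu} obtains an explicit formula from Ron's expansion of exponential splines \cite{Ron} by a series expansion in an auxiliary generic parameter. In the present setting it has up to $\binom{N+1}{M+1}$ terms, and each moment calls for another spline with a repeated knot. De Concini and Procesi \cite{DP} take the Laplace transform, reduce it by partial fractions to no-broken-circuit bases, and transform back. Their reduction step corresponds to the knot insertion identity of Micchelli \cite{Mic} and Huffer \cite{Huf}, which Huffer and Lin \cite{HL} iterate to compute exact distributions. On the geometric side, Lawrence \cite{Law} derives a volume formula for simple polytopes from Gram's relation. Signed decompositions for $M=1$ go back to Dempster and Kleyle \cite{DK} and are worked out in Marichal's survey \cite{Mar}.

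Our proof is closest to \cite{DP,HL}. The simplification is to perform their reduction on the simplex itself, before anything is projected or transformed. The outcome is an identity between indicator functions on $\R^N$, which yields the volume and all $N$ moments at once. Degenerate matrices need no separate case. An average over the orderings of the vertices then bounds the size of the network for every $\bm{A}$, a bound we have not seen proved in this generality. Beyond linear algebra and basic integration, the argument uses no outside result.

\subsection{Notation and Conventions}
We write $\Delta:=\{\bm{x}\in\R_+^N:\sum_n x_n\le 1\}$ and $d:=N-M$. The symbols $\bm{e}_j$, $\bm{1}$, $\ind_{\mathcal{X}}$ and $\aff$ stand for a coordinate vector, the all-ones vector, an indicator function and the affine hull. A \emph{simplex} is a closed $N$-dimensional simplex in $\R^N$, and $\vol_N$ is its volume. We write $f\doteq g$ if $f=g$ outside finitely many hyperplanes.

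The activations are $\varphi_k(u):=\max(0,u)^k$ for $k\ge1$, that is, the rectified linear (ReLU) and rectified polynomial (ReP) functions, and the threshold $\varphi_0(u)$, which is $1$ for $u>0$ and $0$ for $u<0$. Each threshold node is assigned a fixed value $0$ or $1$ at $u=0$. With either value,
\begin{align}\label{eq:raise}
u\,\varphi_k(u)=\varphi_{k+1}(u),\qquad k\ge 0.
\end{align}

\section{Optimal reconstruction from volumes and moments}
Let the columns of $\bm{V}\in\R^{N\times M}$ be any orthonormal basis of the row space of $\bm{A}$, and put $\pi(\bm{x}):=\bm{V}^T\bm{x}$. The measurement $\bm{y}$ and the vector $\bm{t}=\pi(\bm{x})$ are related by an invertible linear map. Let $\varrho$ be $d$-dimensional Lebesgue measure on the fibre $\pi^{-1}(\bm{t})$, let $\Pt:=\Delta\cap\pi^{-1}(\bm{t})$, and set
\begin{align}
\vol(\Pt):=\int_{\Pt}d\varrho,\qquad \bm{\mu}(\bm{t}):=\int_{\Pt}\bm{x}\,d\varrho .
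\end{align}
Fubini's theorem in orthonormal coordinates gives, for every integrable $f$,
\begin{align}\label{eq:fubini}
\int_\Delta f\,d\bm{x}=\int_{\R^M}\int_{\Pt}f\,d\varrho\,d\bm{t}.
\end{align}
Hence, almost surely, $\vol(\Pt)>0$ and the conditional law of $\bm{x}$ is uniform on $\Pt$. The conditional mean, which is the MMSE estimate, is therefore $\hat{\bm{x}}=\bm{\mu}(\bm{t})/\vol(\Pt)$. The result to be proved is the following.

\begin{theorem}[Volume and moment network]\label{thm:main}
For every $\bm{A}$ of rank $M$ there are at most $N!/(N-M)!\le N^M$ functions
\begin{align}\label{eq:unit}
h_\tau(\bm{t})=\prod_{m=0}^M\varphi_{k_{\tau,m}}\bigl(\beta_{\tau,m}(\bm{t})\bigr),
\end{align}
with affine $\beta_{\tau,m}$ and $\sum_m k_{\tau,m}=d$, and weights $w_\tau\in\R$, $\bm{w}_{\tau,m}\in\R^N$, such that for all $\bm{t}\in\R^M$
\begin{align}
\vol(\Pt)&=\sum_\tau w_\tau\,h_\tau(\bm{t}),\label{eq:vol}\\
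\bm{\mu}(\bm{t})&=\sum_\tau\sum_{m=0}^M\bm{w}_{\tau,m}\,\beta_{\tau,m}(\bm{t})\,h_\tau(\bm{t}).\label{eq:mom}
\end{align}
All parameters are obtained from $\bm{V}$ by finitely many arithmetic operations and comparisons. The volume and all moments are thus outputs of one network of threshold, ReLU, ReP and product nodes, with at most $\min(2,M)$ hidden layers and at most $(3M+4)N^M$ hidden nodes.
\end{theorem}

\begin{remark}[The Laplace identities]
Apply \eqref{eq:fubini} to $f(\bm{x})e^{-\langle\bm{\lambda},\pi(\bm{x})\rangle}$. It shows that the compactly supported function $\bm{t}\mapsto\int_{\Pt}f\,d\varrho$ has the Laplace transform $\int_\Delta f(\bm{x})e^{-\langle\bm{V}\bm{\lambda},\bm{x}\rangle}d\bm{x}$, which is one-sided if $\bm{V}$ is non-negative. The transform is injective, so $f=1$ and $f=x_k$ give Proposition~1 and Conjecture~1 of \cite{LS} as identities of integrable functions. This calculation already appears in the proof of \cite[Thm.~4.1]{Xu}. We do not use it below.
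\end{remark}

\section{A review of two facts about simplices}
Both facts in this section are known, and we include their proofs. The first is the affine form of the step in Barvinok's signed decomposition of cones \cite{Bar}.

\begin{lemma}[Vertex exchange]\label{lem:exchange}
Let $S$ be a simplex with vertices $\bm{p}_0,\dots,\bm{p}_N$, and let $\bm{z}=\sum_j\alpha_j\bm{p}_j$ with $\sum_j\alpha_j=1$. For $\alpha_j\ne0$, let $S_j$ arise from $S$ by replacing $\bm{p}_j$ with $\bm{z}$. Then $\vol_N(S_j)=|\alpha_j|\vol_N(S)$ and
\begin{align}\label{eq:exchange}
\ind_S\doteq\sum_{j:\,\alpha_j\neq0}\sgn(\alpha_j)\,\ind_{S_j}.
\end{align}
\end{lemma}
\begin{proof}
The volume formula is Cramer's rule. A point $\bm{x}$ with barycentric coordinates $\xi_j$ in $S$ satisfies $\bm{x}=r\bm{z}+\sum_j(\xi_j-r\alpha_j)\bm{p}_j$ for all $r$. The set
\[
R:=\{r\ge0:\ \xi_j-r\alpha_j\ge0\text{ for all }j\}\subseteq[0,1]
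\]
is empty or a compact interval. We have $\bm{x}\in S$ iff $0\in R$, and $\bm{x}\in S_j$ iff $\xi_j/\alpha_j\in R$. The number $0$ and the ratios with $\alpha_j<0$ are the lower bounds defining $R$, and the ratios with $\alpha_j>0$ are the upper bounds. Outside finitely many hyperplanes all these bounds are distinct. Then $R$ is empty or contains exactly one bound of each kind, and \eqref{eq:exchange} holds in both cases.
\end{proof}

The second fact identifies the simplices whose sections are easy to describe; compare \cite[Rem.~4.4(ii)]{Mar}.

\begin{definition}
A simplex $S$ is a \emph{join} if $\pi$ takes exactly $M+1$ values $\bm{u}_0,\dots,\bm{u}_M$ on its vertices. The vertices over $\bm{u}_m$ span a face $E_m$, with dimension $k_m$ and centroid $\bm{c}_m(S)$. The \emph{type} of $S$ is $\tau=(\bm{u}_m,k_m)_{m=0}^M$.
\end{definition}

Counting vertices gives $\sum_m k_m=d$. Since $\pi$ is onto, the $\bm{u}_m$ form an affine basis of $\R^M$. Let $\beta_{\tau,m}(\bm{t})$ be the barycentric coordinates of $\bm{t}$ in this basis, define $h_\tau$ by \eqref{eq:unit} with $k_{\tau,m}=k_m$, and put
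\[
D_\tau:=|\det(\bm{u}_1-\bm{u}_0,\dots,\bm{u}_M-\bm{u}_0)|\prod_{m=0}^M k_m!\,.
\]

\begin{lemma}[Sections of a join]\label{lem:join}
Let $S$ be a join of type $\tau$, and suppose that no $\beta_{\tau,m}(\bm{t})$ is zero. Then $S\cap\pi^{-1}(\bm{t})$ has volume $N!\vol_N(S)\,h_\tau(\bm{t})/D_\tau$. If it is not empty, its centroid is $\sum_m\beta_{\tau,m}(\bm{t})\,\bm{c}_m(S)$.
\end{lemma}
\begin{proof}
The points of $S$ are the convex combinations $\sum_m\beta_m\bm{x}_m$ with $\bm{x}_m\in E_m$. Such a point lies over $\bm{t}$ iff $\beta_m=\beta_{\tau,m}(\bm{t})$ for all $m$. So the section is empty if one of these numbers is negative. Otherwise it is the image of $E_0\times\dots\times E_M$ under $(\bm{x}_m)_m\mapsto\sum_m\beta_m\bm{x}_m$. This affine map is injective because the vertices of $S$ are affinely independent. It therefore sends centroid to centroid. It scales the $m$-th factor by $\beta_m$, so the volume is $Ch_\tau(\bm{t})$ with $C$ independent of $\bm{t}$. Dirichlet's integral gives $\int h_\tau\,d\bm{t}=D_\tau/N!$, and hence $\vol_N(S)=CD_\tau/N!$.
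\end{proof}

\section{The volume network}\label{sec:vol}
\subsection{Decomposition into joins}
We use Lemma~\ref{lem:exchange} to reduce $\Delta$ to joins. List the vertices of $\Delta$ in some order as $\bm{s}_0,\dots,\bm{s}_N$, and call $\bm{v}_n:=\pi(\bm{s}_n)$ the \emph{knots}. Knots may coincide. Every vertex in the construction has a label, and a vertex with label $n$ lies over $\bm{v}_n$. Let $H_n(S)$ be the affine hull of the vertices of $S$ with label at least $n$.

\begin{enumerate}
\item Start with the single simplex $\Delta$, in which $\bm{s}_n$ has label $n$, and set $\omega_\Delta:=1$.
\item Carry out rounds $n=0,\dots,N-1$. In round $n$, as long as some current simplex $S$ admits a point $\bm{z}\in H_{n+1}(S)$ with $\pi(\bm{z})=\bm{v}_n$, give $\bm{z}$ the label $n$ and replace $S$ by the simplices $S_j$ of Lemma~\ref{lem:exchange}. Set $\omega_{S_j}:=\alpha_j\omega_S$.
\end{enumerate}
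Finding $\bm{z}$ means solving a linear system, and any solution will do.

\begin{proposition}\label{prop:dec}
The construction ends with a finite family of joins $S$ such that $|\omega_S|=N!\vol_N(S)$ and
\begin{align}\label{eq:dec}
\ind_\Delta\doteq\sum_S\sgn(\omega_S)\,\ind_S .
\end{align}
For some ordering of the vertices, at most $N!/(N-M)!$ types occur.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

Fix such an ordering. A hyperplane of $\R^N$ either meets every fibre in a $\varrho$-null set or is the preimage of a hyperplane of $\R^M$. So, for $\bm{t}$ outside a finite union $Z$ of hyperplanes, \eqref{eq:dec} holds almost everywhere on $\pi^{-1}(\bm{t})$ and no $\beta_{\tau,m}(\bm{t})$ vanishes. Integrate \eqref{eq:dec} over such a fibre, apply Lemma~\ref{lem:join}, and collect the joins of equal type. This gives \eqref{eq:vol} for $\bm{t}\notin Z$, with
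\begin{align}\label{eq:w}
w_\tau=\frac{1}{D_\tau}\sum_{S\text{ of type }\tau}\omega_S .
\end{align}

\subsection{Layers of the network}
The first hidden layer evaluates the activations in \eqref{eq:unit}. The second multiplies them, and the output is the weighted sum \eqref{eq:vol}. The network of \cite{LS} also forms products of activations, one factor per layer along each branch of a tree. If only two factors may be multiplied at a time, our product layer unfolds into $\lceil\log_2(M+1)\rceil\le M$ levels.

\section{The moment network}\label{sec:mom}
The moments come from the same decomposition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bm{t}\notin Z$ we have shown \eqref{eq:vol}. Multiply \eqref{eq:dec} by $\bm{x}$ before integrating over the fibre. A first moment is volume times centroid, so Lemma~\ref{lem:join} gives \eqref{eq:mom} with
\begin{align}\label{eq:wm}
\bm{w}_{\tau,m}=\frac{1}{D_\tau}\sum_{S\text{ of type }\tau}\omega_S\,\bm{c}_m(S).
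\end{align}
The set $Z$ has probability zero and so does not affect the mean square error. Appendix~\ref{app:all} chooses the values of the thresholds at zero so that both formulas hold on $Z$ too.

By \eqref{eq:raise}, $\beta_{\tau,m}h_\tau$ is the product \eqref{eq:unit} with one exponent raised by one; in particular, a threshold becomes a ReLU. Each type therefore needs $2(M+1)$ activations and $M+2$ products, and these $3M+4$ nodes serve all $N+1$ outputs. This gives two hidden layers and the stated size. For $M=1$ the product layer can be removed, as noted at the end of Appendix~\ref{app:all}.
\end{proof}

\section{Example: closed-form weights for non-degenerate matrices}
The sums \eqref{eq:w} and \eqref{eq:wm} are evaluated only once, but they may have exponentially many terms. As a complement to the theorem, we sum them in closed form for a class of matrices that includes the setting of \cite{LS}.

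Put $\bm{a}_j:=\pi(\bm{e}_j)$. Call an $M$-element set $I\subset\{1,\dots,N\}$ a \emph{basis} if $\bm{B}_I:=(\bm{a}_i)_{i\in I}$ is invertible. Let $\bm{x}_I(\bm{t})$ be the solution of $\pi(\bm{x})=\bm{t}$ supported on $I$, and define
\begin{align*}
\bm{g}_{I,j}&:=\bm{e}_j-\bm{x}_I(\bm{a}_j),\qquad \delta_{I,j}:=\langle\bm{1},\bm{g}_{I,j}\rangle,\\
b_I(\bm{t})&:=1-\langle\bm{1},\bm{x}_I(\bm{t})\rangle .
\end{align*}
Call $\bm{V}$ \emph{non-degenerate} if $\delta_{I,j}\ne0$ for every basis $I$ and every $j\notin I$. This says that $\bm{a}_j\notin\aff(\bm{a}_i:i\in I)$, so it holds for knots in general position.

It also holds if $\bm{V}$ is non-negative and the knots are distinct, as required by Assumption~2 and Lemma~5 of \cite{LS}. Indeed, the columns of $\bm{V}$ then have disjoint supports, so each $\bm{a}_j$ lies on a coordinate axis. For $j\notin I$ we get $\bm{a}_j=\gamma\bm{a}_i$ with $i\in I$ and $\gamma\ne1$, and $\delta_{I,j}=1-\gamma$.

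\begin{proposition}[Closed form]\label{prop:closed}
If $\bm{V}$ is non-degenerate, Theorem~\ref{thm:main} holds with at most $\binom{N}{M}$ types, indexed by the bases. With
\begin{align}
f_I(\bm{t}):=\frac{\varphi_d(b_I(\bm{t}))\prod_{i\in I}\varphi_0([\bm{x}_I(\bm{t})]_i)}{d!\,|\det\bm{B}_I|\prod_{j\notin I}\delta_{I,j}},
\end{align}
we have $\vol(\Pt)=\sum_I f_I(\bm{t})$ and
\begin{align}\label{eq:closedmom}
\bm{\mu}(\bm{t})=\sum_I f_I(\bm{t})\biggl(\bm{x}_I(\bm{t})+\frac{b_I(\bm{t})}{d+1}\sum_{j\notin I}\frac{\bm{g}_{I,j}}{\delta_{I,j}}\biggr).
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

The expression for the volume is a vertex formula of the kind found in \cite{Law,Xu}.

\begin{example}
The data of \cite[Ex.~1]{LS} are $\bm{a}_1=(0,0.5)$, $\bm{a}_2=(0,0.866)$, $\bm{a}_3=(1,0)$ and $\bm{t}=(0.5,0.0933)$. The bases are $\{1,3\}$ and $\{2,3\}$, and all their thresholds are active. The values of $b_I(\bm{t})$ are $0.31340$ and $0.39226$, and the denominators of $f_I$ are $-0.366$ and $0.366$. Thus
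\[
\vol(\Pt)\approx\frac{0.39226-0.31340}{0.366}\approx0.2155,
\]
which agrees with \cite{LS}. Formula \eqref{eq:closedmom} gives $\hat{\bm{x}}\approx(0.0933,0.0539,0.5)$, the midpoint of the segment $\Pt$.
\end{example}

\section{Conclusion}
The result of Limmer and Sta\'nczak follows from one geometric fact: a simplex is a signed sum of joins of at most $N^M$ types. This also explains the activations. A face of dimension $k$ contributes $\varphi_k$ to the volume, and weighting by position raises one exponent by one. Our formulas are exact but involve cancellation, and we make no claim about their numerical stability.

\appendices
\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}
\emph{Decomposition.} In round $n$, only vertices with label greater than $n$ can have $\alpha_j\ne0$. Each exchange thus lowers the sum of the labels, and the construction stops. Lemma~\ref{lem:exchange} gives \eqref{eq:dec} and $|\omega_S|=N!\vol_N(S)$.

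Follow the chain of exchanges that leads to a final simplex $S$. \emph{From the start of round $n$ onward, $H_n$ does not change.} Indeed, every exchange from then on trades a vertex with label at least $n$ for a point of $H_n$ with label at least $n$, and the vertices stay affinely independent. The condition that ended each round therefore persists:
\begin{align}\label{eq:final}
\bm{v}_n\notin\pi\bigl(H_{n+1}(S)\bigr),\qquad 0\le n<N.
\end{align}
Let $n_0<\dots<n_q$ be the labels present in $S$, and put $\bm{u}_m:=\bm{v}_{n_m}$. By \eqref{eq:final}, no $\bm{u}_m$ lies in the affine hull of the later ones, so these points are affinely independent. Their affine hull is $\pi(\R^N)=\R^M$. Hence $q=M$ and $S$ is a join.

\emph{Number of types.} Let $F_m$ be the set of vertices of $\Delta$ that $\pi$ maps into $\aff(\bm{u}_m,\dots,\bm{u}_M)=\pi(H_{n_m}(S))$. Then:
\begin{enumerate}
\item[(a)] $\bm{s}_{n_m}$ is the first element of $F_m$. This follows from \eqref{eq:final}, since $H_{n+1}(S)\supseteq H_{n_m}(S)$ for $n<n_m$.
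\item[(b)] $k_m<|F_m|$. At the start of round $n_m$, the space $H_{n_m}$ is spanned by vertices of $\Delta$. It never changes afterwards, so these vertices belong to $F_m$, and it contains the $k_m$-dimensional face $E_m$.
\end{enumerate}
The type of $S$ is determined by the sequence $(\bm{s}_{n_0},\dots,\bm{s}_{n_M})$ and by $k_1,\dots,k_M$. By (b), one sequence accounts for at most $\prod_{m=1}^M|F_m|$ types.

Now order the vertices uniformly at random, a standard device in the analysis of geometric algorithms \cite{Sei}. Fix a sequence $(\bm{p}_0,\dots,\bm{p}_M)$ of vertices of $\Delta$ with affinely independent images $\bm{u}_m$. Its sets $F_m$ do not depend on the ordering, and $F_{m+1}\subseteq F_m\setminus\{\bm{p}_m\}$. The event that $\bm{p}_m$ comes first in $F_m$ has probability $1/|F_m|$ and is independent of the relative order within $F_{m+1}$. So the sequence satisfies (a) for all $m$ with probability $\prod_{m=0}^M|F_m|^{-1}$. Its expected number of types is therefore at most $1/|F_0|=1/(N+1)$.

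There are at most $(N+1)!/(N-M)!$ sequences. The expected total is thus at most $N!/(N-M)!$, and some ordering meets this bound. \hfill$\square$

\section{Exceptional inputs and the case $M=1$}\label{app:all}
Choose $\bm{x}^*\in\Delta$ with $\bm{t}^*:=\pi(\bm{x}^*)\notin Z$. Give a threshold node the value $1$ at zero iff its argument is positive at $\bm{t}^*$. This is the usual rule for half-open decompositions; compare \cite{KV}.

For any $\bm{t}$, the point $\bm{t}_\varepsilon:=(1-\varepsilon)\bm{t}+\varepsilon\bm{t}^*$ avoids $Z$ for all small $\varepsilon>0$, so \eqref{eq:vol} and \eqref{eq:mom} hold at $\bm{t}_\varepsilon$. By the choice of thresholds, their right-hand sides tend to their values at $\bm{t}$ as $\varepsilon\downarrow0$. For the left-hand sides put $\bm{x}_\varepsilon:=(1-\varepsilon)\bm{x}+\varepsilon\bm{x}^*$. Since $\Delta$ is closed and convex, each $\bm{x}$ satisfies $\ind_\Delta(\bm{x}_\varepsilon)=\ind_\Delta(\bm{x})$ for small $\varepsilon$. For continuous $f$, dominated convergence gives
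\[
\int_{\mathcal{P}_{\bm{t}_\varepsilon}}\!\!f\,d\varrho=(1-\varepsilon)^d\!\int_{\pi^{-1}(\bm{t})}\!\!(f\ind_\Delta)(\bm{x}_\varepsilon)\,d\varrho\to\int_{\Pt}\!f\,d\varrho .
\]
Hence \eqref{eq:vol} and \eqref{eq:mom} hold at $\bm{t}$.

Finally let $M=1$. By (a), every type has $u_0=v_0$. Away from $u_0$ and $u_1$, each product node equals $p(t)\,(\varphi_0(t-u_0)-\varphi_0(t-u_1))$, where $p$ is a polynomial of degree at most $N$. By (b), $p$ vanishes at $u_1$ to order at least $k_0\ge N-|F_1|$. Expanding $p$ about $u_0$ and $u_1$ turns the node into a linear combination of the activations $\varphi_k(t-u_0)$ and $\varphi_k(t-u_1)$. The threshold rule above makes this valid at the knots too. Altogether we need $N+1$ activations at $v_0$, and at any other knot one more than its multiplicity $|F_1|$. One hidden layer with at most $3N+1$ nodes therefore suffices. \hfill$\square$

\section{Proof of Proposition~\ref{prop:closed}}\label{app:closed}
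Take $\bm{s}_0=\bm{0}$ and $\bm{s}_j=\bm{e}_j$. During round $0$, the vertices of a simplex are points of $\ker\pi$ together with some $\bm{e}_j$, $j\in J$, and $J$ contains a basis $I$. If $j\in J\setminus I$, then $\bm{z}=\bm{g}_{I,j}/\delta_{I,j}$ permits a further exchange. So round $0$ already ends with joins, and we stop there. Each has vertices $\bm{0},\bm{z}_1,\dots,\bm{z}_d$ and $\bm{e}_i$, $i\in I$, where $\langle\bm{1},\bm{z}_l\rangle=1$.

Its type depends only on $I$, and $D_\tau=d!\,|\det\bm{B}_I|$. The barycentric coordinates are $b_I(\bm{t})$ and $[\bm{x}_I(\bm{t})]_i$, $i\in I$. The corresponding face centroids are $\sum_l\bm{z}_l/(d+1)$ and $\bm{e}_i$.

Fix a basis $I$ and a vector $\bm{\eta}$ close to $\bm{1}$. To each simplex that occurs in the construction assign
\[
\Phi(S):=\omega_S\,\frac{\prod_{\bm{e}_j\text{ removed}}\langle\bm{\eta},\bm{g}_{I,j}\rangle}{\prod_{\bm{z}\text{ inserted}}\langle\bm{\eta},\bm{z}\rangle}.
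\]
In an exchange, $\bm{z}=\sum_j\alpha_j\bm{e}_j$ lies in $\ker\pi$, so $\sum_j\alpha_j\bm{g}_{I,j}=\bm{z}$ and $\sum_j\Phi(S_j)=\Phi(S)$. The final values of $\Phi$ therefore add up to $\Phi(\Delta)=1$. Since $\bm{g}_{I,i}=\bm{0}$ for $i\in I$, only joins of type $I$ contribute, and
\[
\sum_{S\text{ of type }I}\frac{\omega_S}{\prod_{l=1}^d\langle\bm{\eta},\bm{z}_l\rangle}=\frac{1}{\prod_{j\notin I}\langle\bm{\eta},\bm{g}_{I,j}\rangle}.
\]
The value and the gradient of this identity at $\bm{\eta}=\bm{1}$ give, with the same range of $S$,
\begin{align*}
\sum_S\omega_S&=\frac{1}{\prod_{j\notin I}\delta_{I,j}},\\
\sum_S\omega_S\sum_{l=1}^d\bm{z}_l&=\frac{1}{\prod_{j\notin I}\delta_{I,j}}\sum_{j\notin I}\frac{\bm{g}_{I,j}}{\delta_{I,j}}.
\end{align*}
Substituting these sums into \eqref{eq:w} and \eqref{eq:wm} proves the proposition. \hfill$\square$

\end{document}
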